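# High-Dimensional Noise-Free Bayesian Optimization with Additive Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free black-box optimization over the unit ball of the squared exponential RKHS on the $d$-dimensional cube, with lengthscale proportional to $\sqrt d$. We propose an adaptive algorithm that finds an $\varepsilon$-optimal point from $(d+\varepsilon^{-4})\,\varepsilon^{-o(1)}$ function values, without any assumption of low effective dimension. We prove that every randomized adaptive algorithm needs $\Omega(d+\varepsilon^{-4})$ values when $d\ge\varepsilon^{-2}$. Moreover, we show that the minimax cumulative regret is $(d+T^{3/4})\,T^{o(1)}$ for all horizons $d\le T\le d^2$. Finally, we prove that non-adaptive designs need $\Omega(d/\varepsilon^2)$ values, so the additive dependence on $d$ requires adaptivity.

## 1 Introduction

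Bayesian optimization (BO) is widely used for expensive black-box functions, for example in simulator calibration, controller tuning and engineering design. Many such functions are deterministic and have hundreds of parameters. The evaluation budget is then only a small power of the dimension $d$.

The frequentist theory of BO assumes that the objective has bounded norm in a reproducing kernel Hilbert space (RKHS). Vakili (2022) asked for the optimal regret in this model when observations are noise-free. For fixed $d$, nearly optimal answers are now known (Salgia et al., 2024; Iwazaki, 2025). However, these bounds contain factors such as $(\log T)^{d}$ or constants that depend on $d$. They do not determine the regret when $T$ is polynomial in $d$, and to our knowledge this question has remained open.

In practice, standard BO works well in high dimension once the lengthscale is scaled as $\sqrt d$ (Hvarfner et al., 2024). We consider the squared exponential (SE) kernel with this scaling. We determine the minimax regret, up to a subpolynomial factor, for all budgets between $d$ and $d^2$.

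Our algorithm solves the global search problem on a random sample of about $\varepsilon^{-2}$ coordinates. It then extends the solution to all coordinates in a single pass. The cost of the search does not depend on $d$, and the extension needs only $\varepsilon^{-o(1)}$ queries per coordinate.

The main results are the following.

- We give an algorithm with query complexity $(d+\varepsilon^{-4})\varepsilon^{-o(1)}$, and a version of it with cumulative regret $(d+T^{3/4})T^{o(1)}$.
- We prove matching lower bounds. The main step shows that locating a weak planted submatrix takes a number of adaptive linear measurements proportional to the number of matrix entries.
- We prove that non-adaptive designs, including random ones, are polynomially worse.

## 2 Related Work

In machine learning, Bull (2011) found the optimal noise-free simple regret for Matérn kernels in fixed dimension. It is attained by a non-adaptive design. Xu et al. (2024) gave lower bounds in terms of metric entropy. Salgia et al. (2024) analyzed random exploration, and Iwazaki (2025) proved that GP-UCB has bounded cumulative regret for the SE kernel in fixed dimension. Random embeddings (Wang et al., 2016) handle large $d$ by assuming that the objective depends on a low-dimensional subspace.

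In information-based complexity, adaptivity is known to give essentially no gain for deterministic optimization over convex symmetric classes (Wasilkowski, 1984). Krieg et al. (2024) and Krieg (2026) study the possible gain from randomization over general classes.

**Relationship to Monte Carlo approximation:** The best dimension-explicit bound we know for our problem follows from Kunsch (2018, Lemma 2.3). For our kernel it gives a uniform $\varepsilon$-approximation from $O(d/\varepsilon^2)$ random linear functionals, which are not function values. We use only function values, and we need polynomially fewer of them when, for example, $d=\varepsilon^{-4}$.

**Relationship to dense constraint satisfaction:** Exhaustive search on a sample of variables goes back to Arora et al. (1999) and Goldreich et al. (1998). Rudelson and Vershynin (2007) used symmetrization to control cut norms from samples of size $O(\varepsilon^{-2})$. Our extension step adapts the random-order greedy method and hybrid analysis of Mathieu and Schudy (2008). We combine these ideas with a consistency test between independent samples, which keeps the sample size near $\varepsilon^{-2}$ at every polynomial degree.

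**Relationship to sketching lower bounds:** Swartworth and Woodruff (2023) proved an $\Omega(\varepsilon^{-4})$ bound for non-adaptive eigenvalue sketches. Adaptive queries were studied for sparse vectors by Arias-Castro et al. (2013), for PCA by Simchowitz et al. (2018), and for planted problems by Rashtchian et al. (2021). We use truncated likelihood ratios, as Simchowitz et al. do, and a second moment split by overlap, as is usual for planted models (Banks et al., 2018).

## 3 Notations and Symbols

We write $[n]=\{1,\dots,n\}$ and $\mathcal X_n=[-n^{-1/2},n^{-1/2}]^n$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The operator norm is $\|\cdot\|_{\rm op}$. A tensor $A$ of order $p$ acts as a multilinear form $A[z_1,\dots,z_p]$, and $z^q$ inside the brackets stands for $q$ copies of $z$. Constants $c,C,\varepsilon_0$, and those in asymptotic notation, may depend on the kernel parameter $s$ below.

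## 4 Background and Problem Setup

Fix $s>0$. Let $\mathcal X=\mathcal X_d$ and $k(x,y)=\exp(-s\|x-y\|^2/2)$. After rescaling, this is the SE kernel on $[0,1]^d$ with lengthscale $\sqrt{d/(4s)}$. Let $\mathcal B$ be the unit ball of its RKHS. Its elements are exactly the functions

$$f(x)=e^{-s\|x\|^2/2}\sum_{p\ge0}A_p[x^p],\qquad \sum_{p\ge 0}\frac{p!}{s^p}\|A_p\|^2\le1, \tag{1}$$

where the $A_p$ are symmetric tensors (Steinwart et al., 2006). Every $f\in\mathcal B$ is bounded by $1$ and is $\sqrt s$-Lipschitz.

An algorithm chooses points $x_1,x_2,\ldots\in\mathcal X$, adaptively and possibly at random, and observes $f(x_t)$ exactly. Let $x^*$ maximize $f$ on $\mathcal X$.

**Query complexity:** $N(\varepsilon,d)$ is the least number of queries with which some algorithm outputs $\hat x\in\mathcal X$ such that $\mathbb E[f(x^*)-f(\hat x)]\le\varepsilon$ for all $f\in\mathcal B$.

**Cumulative regret:** The minimax cumulative regret is
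$$R^*(T,d)=\inf_{\rm algorithms}\ \sup_{f\in\mathcal B}\ \mathbb E\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).$$

## 5 BO by Coordinate Sampling

Let $P=\lceil3\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$ and $F(x)=\sum_{p\le P}A_p[x^p]$. By (1) and Cauchy–Schwarz, for $\varepsilon\le\varepsilon_0$ and $x\in\mathcal X$,

$$\big|f(x)-e^{-s\|x\|^2/2}F(x)\big|\le\Big(\sum_{p>P}s^p/p!\Big)^{1/2}\le\varepsilon/8. \tag{2}$$

Any number $A_p[z_1,\dots,z_p]$ can be computed to any accuracy from $2^p(p+1)$ function values (Lemma A.1). We call this a *tensor query*. We work at accuracy $\delta=\varepsilon/C_2^P$. The constant $C_1$ in Algorithm 1, and then $C_2$, are chosen sufficiently large.

### 5.1 Selection on Sampled Coordinates

Let $m=\lceil\delta^{-2}\rceil$. For $j\in[2P]$ and $l\in[m]$, draw independent uniform indices $i_{jl}\in[d]$. Let $D_j$ be the $d\times m$ matrix with columns $\sqrt{d/m}\,e_{i_{jl}}$, so that $\mathbb E D_jD_j^\top=I$. Put $Z_j=D_j\mathcal X_m$ and $Z_0=\mathcal X$.

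We represent one point of $\mathcal X$ by a tuple $y=(y_1,\dots,y_P)\in\mathcal X_m^P$, and write $z_j=D_jy_j$. Its value and its disagreement are

$$\mathrm{val}(y)=e^{-s\|y_1\|^2/2}\sum_{p=0}^PA_p[z_1,\dots,z_p],$$

$$\mathrm{dis}(y)=\max_{j,p\in[P]}\ \max_{z_i'\in Z_{P+i}}\big|A_p[z_j-z_1,z_2',\dots,z_p']\big|.$$

The disagreement uses fresh samples to test whether $z_1,\dots,z_P$ describe the same point. Both quantities depend only on $A_0=f(0)$ and on the small tensors
$$S_J=A_p[D_{j_1}\cdot,\dots,D_{j_p}\cdot],\qquad J=\{j_1,\dots,j_p\}\subset[2P],\quad p\in[P].$$

**Algorithm 1**

1. Draw $D_1,\dots,D_{2P}$ and query $f(0)$.
2. Estimate every $S_J$ within $\delta$ on $\mathcal X_m^{|J|}$, using Lemma A.2.
3. Return a tuple $y$ that maximizes the estimated value among those with estimated disagreement at most $C_1^P\delta$. If there is none, return any tuple.

### 5.2 Sequential Extension

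The second stage fixes the coordinates one at a time. The tuple $y$ stands in for the coordinates that are not yet fixed. For $w\in\mathcal X$ and $\alpha\in[0,1]$, define

$$\hat F(w,\alpha)=\sum_{p=0}^P\sum_{q=0}^p\binom pq\alpha^qA_p[z_1,\dots,z_q,w^{p-q}],$$

$$\hat g_i(w,\alpha)=\sum_{p=1}^Pp\sum_{q=0}^{p-1}\binom{p-1}q\alpha^qA_p[z_1,\dots,z_q,w^{p-1-q},e_i].$$

**Algorithm 2**

Set $w=0$. For $t=0,\dots,d-1$:

1. Set $\alpha_t=1-t/d$ and draw $i$ uniformly from the coordinates not yet fixed.
2. Compute $\hat F=\hat F(w,\alpha_t)$ and $\hat g_i=\hat g_i(w,\alpha_t)$ by tensor queries.
3. Choose $a\in[-1,1]$ to maximize $a\sqrt d\,\hat g_i-\frac s2a^2\hat F$, and set $w_i=a/\sqrt d$.

Return $w$.

The full method runs Algorithms 1 and 2 independently $\lceil\log_2(8/\varepsilon)\rceil$ times, evaluates $f$ at the outputs, and keeps the best. If $d<\delta^{-2}$, each run instead estimates the tensors $A_p$ directly by Lemma A.2 and maximizes the resulting estimate of $f$.

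**Theorem 1.** *For all $d\ge 1$ and $\varepsilon\le\varepsilon_0$,*
$$N(\varepsilon,d)\le C^P(d+\varepsilon^{-4})=(d+\varepsilon^{-4})\,\varepsilon^{-o(1)}.$$
*The guarantee persists if each function value is perturbed by at most $\exp(-CP^2\log(d/\varepsilon))$.*

**Remark:** The theorem counts queries only. Step 3 of Algorithm 1 is an exhaustive search. The method needs polylogarithmically many accurate digits per value, and we make no claim for noisy observations.

### 5.3 Cumulative Regret

Since $f$ is analytic, every query can be simulated by a few queries close to the current best point.

**Theorem 2.** *For $T\ge d$, we have $R^*(T,d)\le(d+T^{3/4})\,T^{o(1)}$, where the $o(1)$ term is uniform in $d$.*

## 6 Lower Bounds

**Theorem 3.** *For $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$, we have $N(\varepsilon,d)\ge c(d+\varepsilon^{-4})$.*

**Remark:** The proof also applies when a query may return any linear functional of $f$. Thus function values are nearly as powerful as general linear information for this problem.

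The term $\varepsilon^{-4}$ comes from a planted submatrix problem. Let $M=Bh$, and split $[M]$ into $h$ groups of size $B$. Let $u\in\mathbb R^M$ equal $h^{-1/2}$ at one uniformly chosen position in each group, independently across groups, and zero elsewhere. Let $v$ be an independent copy of $u$. Put

$$Y=\lambda uv^\top+W,\qquad\lambda^2=Kh\log B, \tag{3}$$

where $W$ has independent standard Gaussian entries.

**Theorem 4.** *Fix $K\ge1$ and an integer $B$ that is sufficiently large in terms of $K$. Suppose a procedure adaptively chooses $n\le h^2/B^2$ matrices $Q_i$ and observes $\langle Q_i,Y\rangle$. Let $\Pi$ be the orthogonal projection onto their span. Then there are $C_B,c_B>0$, independent of $h$ and of the procedure, such that*
$$\Pr\big(\|\Pi(uv^\top)\|^2>B^{-1/2}\big)\le C_Bh^2e^{-c_Bh}.$$

**Corollary 5.** *For sufficiently large $d$ and $d\le T\le d^2$,*
$$c\,(d+T^{3/4})\le R^*(T,d)\le(d+T^{3/4})\,T^{o(1)}.$$

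*Proof.* The upper bound is Theorem 2. If $n\le T$ and $n<N(\varepsilon,d)$, then $R^*(T,d)\ge n\varepsilon$, because an algorithm may output one of its first $n$ queries at random. Apply this and Theorem 3 twice: with $\varepsilon=\varepsilon_0$ and $n=\Theta(d)$, and with $\varepsilon=T^{-1/4}$ and $n=\Theta(T)$. ∎

## 7 Comparison with Non-adaptive Methods

A method is *non-adaptive* if it chooses all query points, possibly at random, before seeing any value. Its output may depend on the values arbitrarily.

**Theorem 6.** *For $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$, a non-adaptive method with expected error at most $\varepsilon$ on $\mathcal B$ needs at least $cd/\varepsilon^2$ queries.*

**Remark:** At $\varepsilon=d^{-1/4}$, non-adaptive methods need order $d^{3/2}$ queries, while our method uses $d^{1+o(1)}$.

## 8 Conclusion

For the SE kernel with lengthscale of order $\sqrt d$, the dimension and the accuracy contribute additively to the cost of noise-free optimization. Up to subpolynomial factors, the query complexity is $d+\varepsilon^{-4}$ for $d\ge\varepsilon^{-2}$, and the cumulative regret is $d+T^{3/4}$ for $d\le T\le d^2$. We have not determined the subpolynomial factors or the optimal regret for $T\gg d^2$.

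## Appendix A. Proof of Theorem 1

In this appendix, $a\lesssim b$ means $a\le C^Pb$ for a constant $C$ that depends only on $s$ and not on $C_2$. By (1), $\sum_p\|A_p\|\le e^{s/2}$.

**Lemma A.1.** *Let $p\le P$, $\rho\ge2$, $\eta\in(0,1)$ and $\|z_1\|,\dots,\|z_p\|\le\rho$. Then $A_p[z_1,\dots,z_p]$ can be computed within $\eta$ from $2^p(p+1)$ values of $f$ on $\mathcal X$. It suffices to know these values within $\exp(-CP^2\log(P\rho d)-CP\log(1/\eta))$.*

*Proof.* By polarization,
$$A_p[z_1,\dots,z_p]=\frac1{2^pp!}\sum_{\sigma\in\{\pm1\}^p}\sigma_1\cdots\sigma_p\,A_p\Big[\Big(\sum_j\sigma_jz_j\Big)^p\Big].$$
Write $\sum_j\sigma_jz_j=Lz$ with $L=P\rho\sqrt d$, so that $z\in\mathcal X$. Let
$$G(t)=e^{st^2\|z\|^2/2}f(tz)=\sum_qt^qA_q[z^q].$$
By (1), $|G^{(p+1)}|\le C(p+1)!$ on $[0,1]$. Take the $p$-th forward difference of $G$ at $0$ with step $\kappa\le1/P$, and divide it by $p!\kappa^p$. The result is within $CP^2\kappa$ of $A_p[z^p]$. An error $\zeta$ in the values adds at most $C(2/\kappa)^p\zeta$. Multiplying by $L^p$ and choosing $\kappa=c\eta/(P^2L^P)$ proves the claim. ∎

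The next lemma is the random-sign, median-of-means estimator of Alon et al. (1999), applied in each argument.

**Lemma A.2.** *Let $S$ be a $p$-linear form on $\mathbb R^m$ with $\|S\|\le b$, where $b\ge\delta$. From $O(3^pb^2\delta^{-2}(pm+\log(1/\gamma)))$ evaluations of $S$ at sign vectors, one can estimate $S$ within $\delta$ on all of $\mathcal X_m^p$, with probability at least $1-\gamma$. The evaluations may have error $\delta m^{-p/2}/2$.*

*Proof.* For independent uniform sign vectors $\sigma_j$, the statistic $S[\sigma_1,\dots,\sigma_p]\prod_j\langle\sigma_j,y_j\rangle$ has mean $S[y_1,\dots,y_p]$. Apply the inequality $\mathbb E\|\sum_l\pm v_l\|^4\le3(\sum_l\|v_l\|^2)^2$ in each argument, and then Cauchy–Schwarz. This bounds the second moment by $3^pb^2$.

A median of means therefore has error at most $\delta/2$ at all $2^{pm}$ vertices of $\mathcal X_m^p$, with the stated probability. Evaluation errors add at most $\delta/2$, since $|\langle\sigma_j,y_j\rangle|\le\sqrt m$. Extend the estimates by multi-affine interpolation. This reproduces $S$ and uses convex weights, so the error bound is preserved. ∎

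For $J\subset[2P]$ with $|J|<p\le P$, compose $|J|$ arguments of $A_p$ with the matrices $D_j$, $j\in J$. Flatten the result into a matrix $G_{p,J}$ whose $d$ rows correspond to one untouched argument. Independence gives $\mathbb E\|G_{p,J}\|^2=\|A_p\|^2$.

Let $G_j$ be the horizontal concatenation of all $G_{p,J}$ with $j\notin J$. Let $\mathcal E_j$ be the image of the unit ball under $G_j$. Then:

- $G_j$ is independent of $D_j$, and $\mathbb E\|G_j\|^2\lesssim1$.
- $\mathcal E_j$ is compact, convex and symmetric.
- $\mathcal E_j$ contains $A_p[\cdot,z'_2,\dots,z'_p]$ whenever $z'_i\in Z_{j_i}$ and the nonzero indices $j_i$ are distinct and differ from $j$.

Define $\phi(r,\gamma)=\max_{|a|\le1}(ar+\gamma a^2)$ and
$$\Delta=\max_{j\in[2P]}\ \sup_{g\in\mathcal E_j,\,|\gamma|\le1}\Big|\frac1m\sum_{l=1}^m\phi(\sqrt d\,g_{i_{jl}},\gamma)-\frac1d\sum_{i=1}^d\phi(\sqrt d\,g_i,\gamma)\Big|.$$
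Finally, let $y_j^*=D_j^\top x^*\in\mathcal X_m$ and $z_j^*=D_jy_j^*$.

**Lemma A.3.** *With probability at least $0.9$, we have $\|S_J\|\lesssim1$ for all $J$, and*
$$\Delta\lesssim\delta,\qquad\max_{j\le P}\sup_{g\in\mathcal E_j}|\langle g,z_j^*-x^*\rangle|\lesssim\delta,\qquad\big|\|y_1^*\|^2-\|x^*\|^2\big|\lesssim\delta.$$

*Proof.* There are at most $C^P$ quantities involved. By Markov's inequality, it suffices to bound each in expectation. First, $\mathbb E\|S_J\|^2=\|A_{|J|}\|^2$.

For $\Delta$, we use the contraction inequality of Maurer (2016). For an $L$-Lipschitz function $\phi$ on $\mathbb R^2$ and independent signs, it states that
$$\mathbb E\sup\sum_l\sigma_l\phi(r_l,\gamma_l)\le\sqrt2L\,\mathbb E\sup\sum_l(\sigma_lr_l+\sigma_l'\gamma_l),$$
where both suprema range over the same set of sequences. Here $L=\sqrt2$. Condition on $G_j$. We have
$$\mathbb E\sup_{g\in\mathcal E_j}\sum_l\sigma_l\sqrt d\,g_{i_{jl}}=\sqrt d\ \mathbb E\Big\|\sum_l\sigma_lG_j^\top e_{i_{jl}}\Big\|\le\sqrt m\,\|G_j\|.$$
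By symmetrization, the $j$-th supremum in $\Delta$ has conditional mean at most $4(\|G_j\|+1)/\sqrt m$.

Next, $z_j^*$ is the average of $m$ independent copies of $d\,x_i^*e_i$, with $i$ uniform. This vector has mean $x^*$. Since $d(x_i^*)^2\le1$,
$$\mathbb E\big[\|G_j^\top(z_j^*-x^*)\|^2\mid G_j\big]\le\|G_j\|^2/m.$$
Similarly, $\|y_1^*\|^2$ has mean $\|x^*\|^2$ and variance at most $1/m$. ∎

Define the seminorms $|w|_p=\max_{x_2,\dots,x_p\in\mathcal X}|A_p[w,x_2,\dots,x_p]|$.

**Lemma A.4.** *Let $w\in Z_a-Z_b$ with $a,b\in\{0,\dots,2P\}$. Suppose the nonzero indices among $j_2,\dots,j_p$ are distinct and differ from $a$ and $b$. Then*
$$\Big|\max_{z'_i\in Z_{j_i}}|A_p[w,z'_2,\dots,z'_p]|-|w|_p\Big|\le2P\Delta.$$

*Proof.* At $\gamma=0$, the two averages in $\Delta$ are the support functions of $Z_j$ and $\mathcal X$ at $g$. Take an argument $i$ with $j_i\ne0$ and fix all the others. The resulting linear functional lies in $2\mathcal E_{j_i}$. Hence replacing $Z_{j_i}$ by $\mathcal X$ changes the maximum by at most $2\Delta$. Repeat this for each argument. ∎

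Let $\mathcal K=\{(a,b):a^2\le b\le1\}$, the convex hull of $\{(a,a^2):|a|\le1\}$. A *relaxed point* is a pair $(x,\beta)$ with $x_i=a_i/\sqrt d$ and $\beta=\frac1d\sum_ib_i$, where each $(a_i,b_i)\in\mathcal K$. Put $\Psi(x,\beta)=e^{-s\beta/2}F(x)$ and $\Psi^*=\Psi(x^*,\|x^*\|^2)$.

**Lemma A.5.** *With probability at least $0.8$, the output of Algorithm 1 has the following property. There is a relaxed point $(\bar x,\bar\beta)$ with $\Psi^*-\Psi(\bar x,\bar\beta)\lesssim\delta$ such that, for all $q\le p\le P$ and $x_{q+1},\dots,x_p\in\mathcal X$,*
$$\big|A_p[z_1,\dots,z_q,x_{q+1},\dots,x_p]-A_p[\bar x^q,x_{q+1},\dots,x_p]\big|\lesssim\delta. \tag{4}$$

*Proof.* Use Lemma A.2 with the norm bound of Lemma A.3 and $\gamma=4^{-P}/10$. With probability at least $0.8$, the conclusions of Lemma A.3 hold and all estimates are accurate. The estimates of val and dis then have errors at most $(P+1)\delta$ and $2\delta$.

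Writing $z_j^*-z_1^*=(z_j^*-x^*)-(z_1^*-x^*)$, Lemma A.3 gives $\mathrm{dis}(y^*)\lesssim\delta$. Replacing the $z_j^*$ by $x^*$ one at a time gives $|\mathrm{val}(y^*)-\Psi^*|\lesssim\delta$. So $y^*$ is feasible for large $C_1$, and the output satisfies
$$\mathrm{dis}(y)\lesssim\delta,\qquad\Psi^*-\mathrm{val}(y)\lesssim\delta.$$

The relaxed points form a compact convex set with support function $\frac1d\sum_i\phi(\sqrt d\,g_i,\gamma)$. For $g\in\mathcal E_1$ and $|\gamma|\le1$,
$$\langle g,z_1\rangle+\gamma\|y_1\|^2\le\frac1m\sum_l\phi(\sqrt d\,g_{i_{1l}},\gamma)\le\frac1d\sum_i\phi(\sqrt d\,g_i,\gamma)+\Delta.$$
By the minimax theorem, a single relaxed point $(\bar x,\bar\beta)$ satisfies
$$\langle g,z_1-\bar x\rangle+\gamma(\|y_1\|^2-\bar\beta)\le\Delta$$
for all such $g,\gamma$. Therefore $|z_1-\bar x|_p\le\Delta$ for all $p\in[P]$, and $|\|y_1\|^2-\bar\beta|\le\Delta$.

Lemma A.4 gives $|z_j-z_1|_p\le\mathrm{dis}(y)+2P\Delta$, so $|z_j-\bar x|_p\lesssim\delta$. The difference in (4) equals
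$$\sum_{j\le q}A_p[z_1,\dots,z_{j-1},z_j-\bar x,\bar x^{q-j},x_{q+1},\dots,x_p].$$
By symmetry and Lemma A.4, each term has absolute value at most $|z_j-\bar x|_p+2P\Delta$. This proves (4). Taking $q=p$ gives $|\mathrm{val}(y)-\Psi(\bar x,\bar\beta)|\lesssim\delta$. ∎

**Lemma A.6.** *Suppose $d\ge\delta^{-2}$ and (4) holds. With probability at least $0.9$, the output $w$ of Algorithm 2 satisfies $\Psi(\bar x,\bar\beta)-\Psi(w,\|w\|^2)\lesssim\delta\log(1/\delta)$.*

*Proof.* Let $(\bar a_i,\bar b_i)$ represent $(\bar x,\bar\beta)$. Let $w^{(t)}$ be the vector after $t$ steps. Define the relaxed point $(x^{(t)},\beta^{(t)})$ using the chosen pair $(a,a^2)$ at fixed coordinates and $(\bar a_i,\bar b_i)$ elsewhere. This sequence starts at $(\bar x,\bar\beta)$ and ends at $(w,\|w\|^2)$.

*Accuracy of the estimates.* Put $\tilde x^{(t)}=w^{(t)}+\alpha_t\bar x$. By (4) and the binomial formula, the estimates at step $t$ satisfy
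$$|\hat F-F(\tilde x^{(t)})|+d^{-1/2}\|\hat g-\nabla F(\tilde x^{(t)})\|_1\lesssim\delta.$$

The vector $\xi=x^{(t)}-\tilde x^{(t)}$ has entries $(\mathbf 1\{i\text{ not fixed}\}-\alpha_t)\bar x_i$. The unfixed coordinates form a uniform subset of size $d-t$, so $\mathbb E\xi\xi^\top\preceq I/d$. Hence $\mathbb E\|A_p[\xi,\cdot,\dots,\cdot]\|^2\le\|A_p\|^2/d$. Both $x^{(t)}$ and $\tilde x^{(t)}$ have norm at most $2$, so telescoping gives
$$|F(x^{(t)})-F(\tilde x^{(t)})|+\|\nabla F(x^{(t)})-\nabla F(\tilde x^{(t)})\|\lesssim\sum_{p=1}^P\|A_p[\xi,\cdot,\dots,\cdot]\|.$$

Define $r_t(i)=\sqrt d\,|\hat g_i-\partial_iF(x^{(t)})|+s|\hat F-F(x^{(t)})|$. We have shown that $\mathbb E\frac1d\sum_ir_t(i)\lesssim\delta$. This remains true when the tensor queries have error $\delta/\sqrt d$. Given the past, the next coordinate is uniform among $\alpha_td$ coordinates. Its expected error is therefore $\lesssim\delta/\alpha_t$.

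*Loss in one step.* The first-order change of $\Psi$ at step $t$ is
$$\frac{e^{-s\beta^{(t)}/2}}d\Big[(a-\bar a_i)\sqrt d\,\partial_iF(x^{(t)})-\frac s2(a^2-\bar b_i)F(x^{(t)})\Big].$$
The pair $(a,a^2)$ maximizes the estimated linear function over $\mathcal K$. So this change is at least $-2r_t(i)/d$. The Taylor remainder is
$$\lesssim d^{-1}\sum_{p=2}^P\|A_p[e_i,e_i,\cdot,\dots,\cdot]\|+d^{-3/2}.$$
By Cauchy–Schwarz, these remainders sum over $i$ to $\lesssim d^{-1/2}\le\delta$.

*Total loss.* Let $t_0=d-\lceil\delta^2d\rceil$. The nonnegative terms $2r_t(i)/d$ with $t<t_0$ have expected sum
$$\lesssim\delta\sum_{t<t_0}\frac1{d-t}\le2\delta\log(1/\delta).$$
The remaining steps change at most $2\delta^2d$ coordinates. They move $(x,\beta)$ by $O(\delta)$, and so change $\Psi$ by $\lesssim\delta$. Markov's inequality completes the proof. ∎

We can now prove Theorem 1.

*Proof.* Suppose $d\ge\delta^{-2}$. By (2) and Lemmas A.5 and A.6, one run has error at most $\varepsilon/4+C^P\delta\log(1/\delta)$ with probability at least $0.7$. Since $\log(1/\varepsilon)\le2^P$, this error is at most $\varepsilon/2$ for large $C_2$. Algorithm 1 uses $\lesssim m\delta^{-2}\lesssim\delta^{-4}$ queries, and Algorithm 2 uses $\lesssim d$.

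If $d<\delta^{-2}$, apply Lemma A.2 to each $A_p$ with $m=d$. This gives the same guarantee with $\lesssim d\delta^{-2}\le\delta^{-4}$ queries.

All runs fail with probability at most $\varepsilon/8$, and the error never exceeds $2$. If the outputs are compared using values accurate to $\varepsilon/8$, the expected error is at most $\varepsilon$.

Every tensor query has arguments of norm at most $\sqrt{dm}$, and tolerance $\delta m^{-P/2}d^{-1/2}/2$ suffices throughout. Lemma A.1 now gives the claim about perturbed values. ∎

## Appendix B. Proof of Theorem 2

**Lemma B.1.** *Let $x,x'\in\mathcal X$. The value $f(x)$ can be computed within $(8s)^{q/2}/\sqrt{q!}$ from $q$ values at points of $\mathcal X$ within distance $2/T$ of $x'$.*

*Proof.* Let $\psi(t)=f(x'+t(x-x'))$. Differentiating the reproducing property gives
$$|\psi^{(q)}|^2\le(s\|x-x'\|^2)^q(2q-1)!!\le(8s)^qq!.$$
Interpolate $\psi$ at $q$ distinct nodes in $[0,1/T]$. The Lagrange remainder at $t=1$ is at most $\sup|\psi^{(q)}|/q!$. ∎

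*Proof of Theorem 2.* Let $\varepsilon_j=2^{-j}\varepsilon_0$, and let $J$ be the first index with $\varepsilon_J\le T^{-1/4}$. In phase $j=0,\dots,J$, run the method of Theorem 1 with accuracy $\varepsilon_j$. Simulate its queries by Lemma B.1 around the output of the previous phase, or around $0$ if $j=0$. After phase $J$, repeat its output until time $T$.

Taking $q=O(\log^3T)$ gives the precision required by Theorem 1. So phase $j$ uses at most $n_j=(d+\varepsilon_j^{-4})T^{o(1)}$ queries. For $j\ge1$, each of them has expected regret at most $2\varepsilon_j+2\sqrt s/T$. The total is at most
$$2n_0+2\sum_{j=1}^J\varepsilon_jn_j+T\varepsilon_J+2\sqrt s=(d+T^{3/4})T^{o(1)}.$$
If time $T$ is reached during a phase, stopping there can only reduce the regret. ∎

## Appendix C. Proof of Theorem 4

We identify $uv^\top$ with $\theta=u\otimes v$. The prior satisfies $\|u\|=1$, $\|\mathbb Eu\|^2=1/B$ and $\mathrm{Cov}(u)\preceq I/M$. In particular, $\mathbb Euu^\top\preceq(2/B)I$.

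We use Talagrand's (1995) convex distance inequality in the following form. For independent random vectors whose ranges have diameter at most $D$, a convex $1$-Lipschitz function exceeds its median by more than $a$ with probability at most $2e^{-a^2/(4D^2)}$. The groups of $u$ have $D^2=2/h$. Hence every seminorm $\psi\le\sigma\|\cdot\|$ satisfies
$$\Pr\big(\psi(u)>2\mathbb E\psi(u)+\sigma a\big)\le2e^{-ha^2/8}. \tag{5}$$

**Lemma C.1.** *If $\|X\|\le1$ and $a\ge B^{-1/2}$, then $\Pr(|u^\top Xv|>16a^2)\le4e^{-ha^2/8}$.*

*Proof.* We have $\mathbb E\|Xv\|\le\sqrt{2/B}$. By (5), $\|Xv\|\le4a$ except with probability $2e^{-ha^2/8}$. Given $v$, the same argument gives $|\langle u,Xv\rangle|\le4a\|Xv\|$ with the same failure probability. ∎

**Lemma C.2.** *Let $\Pi$ be an orthogonal projection on $\mathbb R^M\otimes\mathbb R^M$ of rank $n\le h^2/B^2$. There are orthogonal projections $U,V$ on $\mathbb R^M$, of rank at most $h/B^2$, such that $\Gamma=\Pi((I-U)\otimes(I-V))$ satisfies*
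$$\Pr\big(\|\Gamma\theta\|>3B^{-1/2}+7a^2\big)\le4e^{-ha^2/8}\qquad\text{for all }a\ge B^{-1/2}.$$

*Proof.* The quadratic form $x\mapsto\frac1M\sum_j\|\Pi(x\otimes e_j)\|^2$ has trace $n/M\le h/B^3$. Let $U$ project onto its eigenvectors with eigenvalue above $1/B$. Define $V$ in the same way for the second factor. Both ranks are at most $h/B^2$. For unit vectors $x,y$,
$$\frac1M\sum_j\|\Gamma(x\otimes e_j)\|^2\le\frac1B,\qquad\frac1M\sum_i\|\Gamma(e_i\otimes y)\|^2\le\frac1B. \tag{6}$$

Let $\psi(x)=\sup_{\|y\|\le1}\|\Gamma(x\otimes y)\|$, a seminorm bounded by $\|x\|$. Put $\tilde u=u-\mathbb Eu$. Then $\psi(\tilde u)^2=\|H\|_{\rm op}$, where $H_{jj'}=\tilde u^\top E_{jj'}\tilde u$ and the $E_{jj'}$ are the $M\times M$ blocks of $\Gamma^\top\Gamma$. By (6), $\|\mathbb EH\|_{\rm op}\le1/B$.

The groups of $\tilde u$ are independent and centered, and each has squared norm at most $1/h$. In a quadratic form $\tilde u^\top E\tilde u$, the terms belonging to different unordered pairs of groups, including diagonal pairs, are uncorrelated. So its variance is at most $2\|E\|^2/h^2$. Since $\|\Gamma^\top\Gamma\|^2\le n$,
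$$\mathbb E\|H-\mathbb EH\|^2\le2n/h^2\le2/B^2.$$
It follows that $\mathbb E\psi(u)\le B^{-1/2}+\sqrt{(1+\sqrt2)/B}\le3B^{-1/2}$.

By (5), $\psi(u)\le7a$ except with probability $2e^{-ha^2/8}$. Fix such a $u$. The seminorm $y\mapsto\|\Gamma(u\otimes y)\|$ is bounded by $7a\|y\|$. By (6), its second moment at $v$ is at most $2/B$. A second application of (5) proves the lemma. ∎

*Proof of Theorem 4.* Put $\tau=B^{-1/2}$ and $\Lambda=K\log B$, so $\lambda^2=\Lambda h$. Note that $\Lambda^2\sqrt\tau\to0$ and $B\tau\to\infty$ as $B\to\infty$.

Condition on the internal randomness of the procedure. By Gram–Schmidt, we may assume that the $Q_i$ are orthonormal, replacing redundant queries by new directions. Let $\Pi_j$ project onto the first $j$ queries. It suffices to show, for each fixed $j\le n$, that
$$\Pr\big(\|\Pi_{j-1}\theta\|^2\le\tau<\|\Pi_j\theta\|^2\big)\le C_Be^{-c_Bh}. \tag{7}$$

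Call the first $j-1$ answers the *data*. They determine $\Pi_{j-1}$ and $\Pi_j$. Let $\mathbb E_0$ denote expectation when $Y=W$, with $\theta$ and $\theta'=u'\otimes v'$ drawn independently from the prior. For any matrix $\vartheta$, the likelihood ratio of the data under $Y=\lambda\vartheta+W$ is
$$\ell_\vartheta=\exp\big(\lambda\langle\vartheta,\Pi_{j-1}Y\rangle-\lambda^2\|\Pi_{j-1}\vartheta\|^2/2\big),\qquad\mathbb E_0\ell_\vartheta=1.$$
Define $L_\theta=\ell_\theta\mathbf 1\{\|\Pi_{j-1}\theta\|^2\le\tau\}$. Comparing $\ell_\theta^r$ with $\ell_{r\theta}$ for $r\ge1$, and expanding the product, gives
$$\mathbb E_0L_\theta^r\le e^{r(r-1)\Lambda h\tau/2},\qquad\ell_\theta\ell_{\theta'}=\ell_{\theta+\theta'}\,e^{\lambda^2\langle\Pi_{j-1}\theta,\theta'\rangle}. \tag{8}$$

Apply Lemma C.2 to $\Pi_j$. The resulting $U,V,\Gamma$ are functions of the data, and
$$\|\Pi_j\theta\|\le\|Uu\|+\|Vv\|+\|\Gamma\theta\|.$$
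On the event in (7), one of the three terms exceeds $\sqrt\tau/3$. We bound the probability of each case, jointly with $\|\Pi_{j-1}\theta\|^2\le\tau$.

*The term $\|\Gamma\theta\|$.* Under $\mathbb E_0$, $\theta$ is independent of $\Gamma$. Use Lemma C.2 with $a^2=\sqrt\tau/42$, then Cauchy–Schwarz and (8). For large $B$,
$$\mathbb E_0\big[L_\theta\mathbf 1\{\|\Gamma\theta\|>\sqrt\tau/3\}\big]\le2\exp\big(\Lambda h\tau/2-h\sqrt\tau/672\big)\le2e^{-h\tau}.$$

*The term $\|Uu\|$.* Put $\alpha=\sqrt\tau/6$. The unit sphere in the range of $U$ has a $1/2$-net with at most $5^{h/B^2}$ points. If $\|Uu\|>\sqrt\tau/3$, some net point $b$ has $\langle b,u\rangle\ge\alpha$.

Fix a position in an enumeration of the net, so that $b$ is a unit vector determined by the data. The probability to be bounded is $\mathbb E_0Z$, where
$$Z=\mathbb E_\theta\big[L_\theta\mathbf 1\{\langle b,u\rangle\ge\alpha\}\big].$$
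Since $\langle u,u'\rangle\le1$,
$$\alpha^2Z^2\le\big\|\mathbb E_\theta[L_\theta\mathbf 1\{\langle b,u\rangle\ge\alpha\}\,u]\big\|^2\le\frac{\alpha^2}2Z^2+\mathbb E_{\theta,\theta'}\big[L_\theta L_{\theta'}\mathbf 1\{\langle u,u'\rangle\ge\alpha^2/2\}\big].$$
Therefore
$$(\mathbb E_0Z)^2\le\frac2{\alpha^2}\,\mathbb E_0\big[L_\theta L_{\theta'}\mathbf 1\{\langle u,u'\rangle\ge\alpha^2/2\}\big]. \tag{9}$$

Split the last expectation according to whether $\langle\Pi_{j-1}\theta,\theta'\rangle$ exceeds $\kappa=\alpha^2/(4\Lambda)$.

By (8), the part where it does not is at most $e^{\lambda^2\kappa}\Pr(\langle u,u'\rangle\ge\alpha^2/2)$. The variable $h\langle u,u'\rangle$ is binomial with parameters $h$ and $1/B$. Hence $\Pr(\langle u,u'\rangle\ge x)\le(e/(Bx))^{hx}\le e^{-hx}$ whenever $Bx\ge e^2$. For large $B$, this part is at most
$$e^{h\alpha^2/4}e^{-h\alpha^2/2}=e^{-h\tau/144}.$$

In the other part, $L_\theta\ne0$ forces $\|\Pi_{j-1}\theta\|\le\sqrt\tau$. Under $\mathbb E_0$, $\theta'$ is independent of $\Pi_{j-1}\theta$. Apply Lemma C.1 to $X=\Pi_{j-1}\theta/\sqrt\tau$, with $16a^2=\kappa/\sqrt\tau=\sqrt\tau/(144\Lambda)$. For large $B$, this choice satisfies $a\ge B^{-1/2}$. Also, $\mathbb E_0L_\theta^2L_{\theta'}^2\le\mathbb E_0L_\theta^4\le e^{6\Lambda h\tau}$. By Cauchy–Schwarz, this part is at most
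$$2\exp\Big(3\Lambda h\tau-\frac{h\sqrt\tau}{36864\,\Lambda}\Big)\le2e^{-h\tau},$$
where the last step holds for large $B$ because $\Lambda^2\sqrt\tau\to0$.

Now (9) gives $\mathbb E_0Z\le C_Be^{-h\tau/288}$. The net has at most $5^{h\tau^4}$ points, so a union bound over it gives $C_Be^{-h\tau/600}$ for large $B$.

The term $\|Vv\|$ is handled in the same way. This proves (7), and summing over $j\le h^2$ proves the theorem. ∎

## Appendix D. Proof of Theorem 3

**Lemma D.1.** *Under the assumptions of Theorem 3, $N(\varepsilon,d)\ge cd$.*

*Proof.* Let $f(x)=\sqrt s\,e^{-s\|x\|^2/2}\langle\omega,x\rangle$, with $\omega$ uniform on the unit sphere. By (1), $f\in\mathcal B$. Evaluating at $\mathrm{sign}(\omega)/\sqrt d$ gives $\mathbb Ef(x^*)\ge\sqrt{2s/\pi}\,e^{-s/2}$.

Treat the output as query $n+1$, and orthonormalize the queries. Given the past, the unobserved component of $\omega$ is rotation invariant. So the projection of $\omega$ onto the queries has expected squared norm at most $(n+1)/d$. Hence $\mathbb Ef(\hat x)\le\sqrt{s(n+1)/d}$, and the claim follows. ∎

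*Proof of Theorem 3.* It remains to show that $N(\varepsilon,d)\ge c\varepsilon^{-4}$. Put $\gamma=e^{-s/2}$ and $K=(64/\gamma)^2$. Fix $B$ as in Theorem 4, large enough that also $K\log B\le B$ and $B^{-1/2}<(\gamma/16)^2$. Let $h$ be large, with $2M=2Bh\le d$.

Choose $2M$ disjoint blocks of $\lfloor d/(2M)\rfloor$ coordinates each. For each block, form the number $(1+\sqrt d\cdot\text{block average of }x)/2\in[0,1]$. Collect these numbers into two vectors $\xi(x),\xi'(x)\in[0,1]^M$. The affine maps $\xi/\sqrt M$ and $\xi'/\sqrt M$ have constant parts of norm $1/2$ and linear parts of operator norm at most $1$. With $Y$ as in (3), define
$$F_Y(x)=\frac{\xi^\top Y\xi'}{M^2}-\Big(\frac{\mathbf 1^\top\xi}M-\frac1B\Big)^2-\Big(\frac{\mathbf 1^\top\xi'}M-\frac1B\Big)^2,\qquad f_Y=c_0e^{-s\|x\|^2/2}F_Y.$$
If $\|Y\|\le2M$, then $F_Y$ is a quadratic whose coefficient tensors have norm $O(1)$. By (1), $f_Y\in\mathcal B$ for a suitable constant $c_0>0$.

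With probability tending to one as $h\to\infty$, we have $\|Y\|\le2M$, $\|Y\|_{\rm op}\le4\sqrt M$, and
$$|\xi^\top W\xi'|\le8h\sqrt{h\log B}=\gamma\lambda h/8 \tag{10}$$
for all $\xi,\xi'\in[0,1]^M$ with coordinate sums at most $2h$. The first two bounds are standard for Gaussian matrices. For (10), it suffices to consider $0/1$ vectors. There are at most $(eB/2)^{4h}\le B^{6h}$ pairs, and each violates (10) with probability at most $2B^{-8h}$. We work on the event that all three bounds hold.

Some $x\in\mathcal X$ has $\xi=\sqrt h\,u$ and $\xi'=\sqrt h\,v$. Both penalties vanish there, so (10) gives
$$\max f_Y\ge2\eta,\qquad\eta:=\frac{c_0\gamma\lambda h}{4M^2}=\frac{c_1}{\sqrt h}.$$

Suppose the output $\hat x$ has error at most $\eta$. Then $F_Y(\hat x)\ge\gamma\lambda h/(4M^2)>0$. If either coordinate sum at $\hat x$ exceeded $2h$, we would have $F_Y(\hat x)\le4/\sqrt M-1/B^2<0$. So (10) applies and gives
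$$\langle\xi,u\rangle\langle\xi',v\rangle\ge\gamma h/8.$$
Since $\|\xi\|\|\xi'\|\le2h$, the projection of $uv^\top$ onto $\xi\xi'^\top$ has norm at least $\gamma/16$.

Each value of $f_Y$ is a known affine functional of $Y$. Count $\xi(\hat x)\xi'(\hat x)^\top$ as one more measurement. If $n+1\le h^2/B^2$, Theorem 4 shows that the error exceeds $\eta$ with probability tending to one. Hence some $f_Y\in\mathcal B$ has expected error at least $\eta/2$.

Finally, take $h=\lfloor c_2\varepsilon^{-2}\rfloor$, with $c_2$ so small that $\eta/2>\varepsilon$ and $2Bh\le d$. For small $\varepsilon_0$, this $h$ is large enough for the argument above. We obtain $N(\varepsilon,d)>h^2/B^2-1\ge c\varepsilon^{-4}$. ∎

## Appendix E. Proof of Theorem 6

*Proof.* Let $z$ be a uniform vertex of $\mathcal X$, and let $W$ be a $d\times d$ standard Gaussian matrix. For a large constant $L$, put
$$Y=L\varepsilon d\,zz^\top+W,\qquad f(x)=c_0e^{-s\|x\|^2/2}\,x^\top Yx/d.$$
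For small $\varepsilon_0$, with probability at least $0.9$ we have $\|Y\|\le2d$ and $\|W\|_{\rm op}\le3\sqrt d\le3\varepsilon d$. On this event, $f\in\mathcal B$ for a suitable $c_0$ independent of $L$. With $\gamma=e^{-s/2}$, we also have
$$f(z)\ge c_0\gamma(L-3)\varepsilon,\qquad f(x)\le c_0\big(L\langle x,z\rangle^2+3\big)\varepsilon.$$
For large $L$, an error of at most $4\varepsilon$ therefore forces $\langle\hat x,z\rangle^2\ge\gamma/2$. By Markov's inequality, the method achieves this with probability at least $1/2$. For a fixed $x\in\mathcal X$, Hoeffding's inequality bounds the probability of the same event by $2e^{-\gamma d/4}$.

Given the internal randomness, the observations are a function of $\Pi Y$ for a fixed projection $\Pi$ of rank at most $n$. The covariance of $zz^\top$ has operator norm $2/d^2$. So the mutual information between $z$ and the observations is at most
$$\tfrac12(L\varepsilon d)^2\,\mathbb E\|\Pi(zz^\top-I/d)\|^2\le L^2\varepsilon^2n.$$
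Fano's inequality gives
$$\frac12\le\frac{L^2\varepsilon^2n+\log2}{\gamma d/4-\log2},$$
and hence $n\ge cd/\varepsilon^2$. ∎
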